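# Task Retrieval and Task Learning When the Model Chooses Its Prompt: Sharp Exponents for Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes predictor built from $K$ pretraining tasks learns from a prompt while many of those tasks fit it, and retrieves afterwards. When the prompt measures $D$ parameters, retrieval has resolution $K^{-1/D}$. We show that a predictor which produces its own prompt by acting escapes much of this dependence on dimension. We consider episodic tabular Markov decision processes of fixed size, with $M$ states, $A\ge2$ actions and $d$ parameters per state–action pair, so that $D=dMA$. Pretraining tasks are uniform, and test tasks are uniform with all probabilities bounded away from zero. We prove that the expected regret of the finite-prior Bayes predictor over $n$ episodes is
$$1+nK^{-2/(d(M+1))}$$
for every $n$, with matching upper and lower bounds. On a typical unseen task, learning gives way to retrieval at $n=K^{2/(dM)}$. This is also the longest horizon over which small excess risk, on prompts generated by the Bayes predictor, guarantees small regret. Neither exponent involves $A$, whereas long prompts collected with random actions leave regret at least $K^{-2/(dMA)}$ per episode. All rates hold for large $K$, up to powers of $\log K$ that depend on the size of the model.

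## 1 Introduction

In-context learning (ICL) can work by recognizing a pretraining task, called *task retrieval*, or by estimating a new task from the prompt, called *task learning* (Pan et al., 2023; Lin & Lee, 2024). Which one occurs depends on the diversity of pretraining (Raventós et al., 2023; Park et al., 2025). Anonymous (2027) quantify this for $K$ binary Markov chains and prompts of length $n$. Their finite-prior Bayes predictor learns when $n/K$ is small and retrieves when it is large. In the first regime, any transformer with small excess risk follows it.

The ratio $n/K$ reflects the two parameters of a binary chain. If a prompt determines $D$ parameters to accuracy $n^{-1/2}$, about $Kn^{-D/2}$ pretraining tasks fit it. This count suggests that the Bayesian account of ICL becomes uninformative for richer task families.

We study *controlled* Markov chains, the setting of in-context reinforcement learning (Lee et al., 2023; Lin et al., 2024). Here the model selects the actions, so it decides which parameters its prompt measures. This can help, because poor actions need only rough estimates. It can also hurt, because a wrongly retrieved task may recommend actions that never expose the error. The usual regret theory of posterior sampling does not settle the matter, since the prior gives the test task no mass. We determine the net effect.

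**Our contributions.** For the model of Section 2 and regular test tasks, we prove the following up to logarithmic factors.

- **A regret law at every horizon.** The finite-prior Bayes predictor has expected regret $1+nK^{-2/(d(M+1))}$ (Theorem 3.3). The effective dimension is that of one policy plus one competing action. With randomly collected prompts, all $dMA$ dimensions count (Proposition 3.5).
- **The retrieval–learning transition.** On its own prompts, the predictor typically learns until $n=K^{2/(dM)}$. From then on it retrieves from a fixed list of polylogarithmically many tasks (Theorem 3.4).
- **A sharp condition for pretrained transformers.** Below the same threshold, small excess risk implies polylogarithmic regret with high probability. Above it, some predictor with vanishing excess risk has linear regret (Theorem 3.6).

**Notation.** We write $L=\log K$ and $\|\cdot\|$ for the maximum norm. Positive constants $c,C$ depend only on the model and on the regularity parameter $\eta$, and may change between lines. We write $a\lesssim b$ for $a\le L^Cb$. Throughout, $K$ is larger than a constant of the same kind.

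## 2 Problem Setup

**Controlled Markov chains.** An episode has $H$ stages, with disjoint finite state sets $X_1=\{z_0\},X_2,\dots,X_H$ followed by a terminal state. Let $M=\sum_{h\le H}|X_h|$. Every state has $A\ge2$ actions, and a *pair* $e=(z,a)$ is a state with an action.

A task $\theta$ assigns to each pair a distribution $\theta_e$, its *row*, on an alphabet of $d+1$ tokens. Using $e$ at stage $h$ emits $y\sim\theta_e$, pays $r(y)\in[0,1]$ and leads to the state $\varphi_h(y)$. The maps $r$ and $\varphi_h$ are known, and $\varphi_h$ is onto the next state set. We assume that two tokens $y_+,y_-$ have rewards $1$ and $0$ and lead to the same state at every stage.

Tabular MDPs with $S$ states per stage and binary rewards are obtained by letting a token be a next state together with a reward bit. Bernoulli bandits are the case $M=d=1$.

A *policy* $\pi$ selects one action per state, and we identify it with its $M$ pairs. Let $V^\pi_\theta$ be its value function and $V^*_\theta$ the optimal value function. Let $\pi^\theta$ be the policy that is optimal at every state, with ties broken by a fixed rule. Put $D=dMA$.

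**Definition 2.1.** *Let $\mu$ be the law under which the rows are independent and uniform on the simplex. The pretraining library consists of $\theta^1,\dots,\theta^K$, drawn independently from $\mu$.*

**In-context learning.** Episodes are numbered $t=0,1,\dots$. The prompt $h_t$ records the policies and tokens of the episodes before $t$. A *predictor* $f$ maps a prompt to a distribution over policies, and episode $t$ is played with $\pi_t\sim f(\cdot\mid h_t)$. Its regret on $\theta$ is
$$\mathrm{Reg}_n(f)=\sum_{t<n}\big(V^*_\theta(z_0)-V^{\pi_t}_\theta(z_0)\big).$$

**Pretraining.** As in decision pretraining (Lee et al., 2023), the model learns to predict optimal decisions. We draw $J$ uniformly from $[K]$, generate a prompt in $\theta^J$, and use $\pi^{\theta^J}$ as the label:
$$\mathcal L_{K,n}(f)=\sum_{t<n}\mathbb E\big[-\log f(\pi^{\theta^J}\mid h_t)\big].\tag{1}$$

## 3 Main Results

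Section 3.1 defines the test distribution and the Bayes predictors. Section 3.2 analyzes the finite-prior predictor, and Section 3.3 treats imperfectly trained models.

### 3.1 Preliminary Setup

**Definition 3.1.** *Fix $\eta\in(0,1/(d+1))$. A task is regular if every entry of every row is at least $\eta$. The test task $\theta$ is drawn from $\mu_\eta$, the law $\mu$ conditioned on regularity, independently of the library.*

The library itself is not conditioned on regularity. Let $P_\vartheta(h)$ be the product of the probabilities that a task $\vartheta$ gives to the tokens of $h$. Put $\rho_K(h)=K^{-1}\sum_kP_{\theta^k}(h)$ and $\rho_{\rm unif}(h)=\int P_\vartheta(h)\,d\mu(\vartheta)$.

**Lemma 3.2.** *Suppose that the rule generating the pretraining prompts depends on $J$ only through the prompt so far. Then (1) is minimized by*
$$f_K^*(\pi\mid h)=\sum_{k:\ \pi^{\theta^k}=\pi}\alpha_k(h),\qquad \alpha_k(h)=\frac{P_{\theta^k}(h)}{K\rho_K(h)}.$$

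*Proof.* The probabilities of the chosen policies cancel in Bayes' rule, so $\alpha(h)$ is the posterior of $J$. Cross-entropy is minimized by the conditional law of the label. □

Thus $f_K^*$ draws $k_t\sim\alpha(h_t)$ and plays the optimal policy of $\theta^{k_t}$. We define $f^*_{\rm unif}$ in the same way, with $\mu$ as the prior.

### 3.2 Analysis of the Finite-Prior Bayes Predictor

Probabilities and expectations in this section are over the library, the test task and the run.

**Theorem 3.3.** *For every $n\ge1$,*
$$L^{-C}\Big(1+nK^{-\frac{2}{d(M+1)}}\Big)\ \le\ \mathbb E\,\mathrm{Reg}_n(f_K^*)\ \le\ L^{C}\Big(1+nK^{-\frac{2}{d(M+1)}}\Big).$$

The proof is in Sections C.4 and C.5.

- **Required diversity.** Up to logarithms, polylogarithmic expected regret requires exactly $K=n^{d(M+1)/2}$ tasks. For Bernoulli bandits the regret is $1+n/K$, for every fixed number of arms.
- **Where the exponent comes from.** Informally, a near tie makes the predictor measure $M+1$ rows. The library resolves these to accuracy $\delta=K^{-1/(d(M+1))}$. A tie this close has probability about $\delta$, and resolving it wrongly costs $\delta$ per episode. The upper bound shows that multiple ties and long neglect of good actions cost no more.

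**Theorem 3.4.** *Let $n_*=K^{2/(dM)}$ and run $f_K^*$. With probability at least $1-C/L$, all of the following hold.*

*(i) **Task learning.** For every $n\le n_*/L^C$, we have $\rho_K(h_n)\ge\rho_{\rm unif}(h_n)/2$ and*
$$\mathrm{TV}\big(f_K^*(\cdot\mid h_n),f^*_{\rm unif}(\cdot\mid h_n)\big)\lesssim\sqrt{(n+1)^{dM/2}/K}.$$

*(ii) **Task retrieval.** A set of at most $L^C$ indices, determined by $\theta$ and the library, contains $k_n$ for every $n\ge n_*$.*

*(iii) **Regret.** For every $n$, we have $\mathrm{Reg}_n(f_K^*)\lesssim1+n/n_*$.*

**Proposition 3.5.** *Let $t\ge L^5K^{2/D}$. Suppose that $h_t$ is collected with independent uniformly random policies, and draw $\pi\sim f_K^*(\cdot\mid h_t)$. Then*
$$\mathbb E\big[V^*_\theta(z_0)-V^\pi_\theta(z_0)\big]\gtrsim K^{-2/(dMA)}.$$

The proofs are in Sections C.6 and C.7. The exponent in Proposition 3.5 is strictly worse than that in Theorem 3.3 unless $M=1$ and $A=2$. Accurate data on poor actions make retrieval match rows whose precise values are irrelevant to the decision.

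> **Takeaway:** The transition is governed by $n^{dM/2}/K$, where $dM$ counts the parameters of a single policy. Near ties add one more row to the exponent of the expected regret. Further actions change only the logarithmic factors.

### 3.3 When Do Pretrained Transformers Inherit These Guarantees?

Let the pretraining prompts in (1) be generated by $f_K^*$. The excess risk of a predictor $f$ is then
$$\epsilon_{K,n}(f)=\mathcal L_{K,n}(f)-\mathcal L_{K,n}(f_K^*)=\sum_{t<n}\mathbb E\,\mathrm{KL}\big(f_K^*(\cdot\mid h_t)\,\|\,f(\cdot\mid h_t)\big).$$
It involves library tasks only. Like Anonymous (2027), we treat it as given, so the result applies to any architecture.

**Theorem 3.6.** *Predictors may depend on the library but not on the test task.*

*(i) If $n\le n_*/L^C$ and $\epsilon_{K,n}(f)\le\epsilon$, then $\mathrm{Reg}_n(f)\le L^C$ with probability at least $1-C/L-C\sqrt\epsilon$.*

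*(ii) If $n\ge2L^5n_*$, some predictor $f$ has $\epsilon_{K,n}(f)\le1/K$ and $\mathbb E\,\mathrm{Reg}_n(f)\ge cn$.*

The proof is in Appendix D. In part (i), the trained model generates its own test prompt. Part (ii) shows what excess risk alone cannot exclude. It does not claim that training finds such a predictor.

> **Takeaway:** A low pretraining loss certifies in-context learning of unseen MDPs up to horizon $K^{2/(dM)}$, and no further, up to logarithms.

## 4 Conclusion

We determined how task diversity limits a Bayes predictor that collects its own prompt. The relevant dimension comes from the actions that it keeps using. The results are asymptotic in $K$ for a fixed model, and the powers of $\log K$ in our bounds grow with $D$. Bounds with polynomial dependence on $A$, test tasks with rarely reached states, and training dynamics remain open.

# Appendices

## A Related Work

**Task retrieval and learning in ICL.** Wurgaft et al. (2025), Gibson et al. (2026), Cagnetta & Christensen (2026) and Turnbull & Simon (2026) study finite task diversity with prompts that the model does not control. From Anonymous (2027) we borrow three devices: the normalized likelihood, a union bound over count tables, and the transfer of excess risk through $\rho_{\rm unif}/\rho_K$. They enter Theorems 3.4(i) and 3.6(i).

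**Posterior sampling.** Lee et al. (2023) identify exact decision pretraining with posterior sampling. Its regret theory assumes that the environment is drawn from the prior or covered by it (Osband et al., 2013; Gopalan & Mannor, 2015; Goo & Hong, 2026). Simchowitz et al. (2021) allow a prior error in total variation, but that error equals one here. Rimon et al. (2022) replace the finite prior by a density estimate, which changes the predictor.

**Finite misspecified priors.** In bandits, $f_K^*$ is particle Thompson sampling. Zhou et al. (2022) give necessary conditions for particles to survive, and Dai (2025) studies concentration on a set of pseudo-true models. These are the closest analyses of the same rule, and they concern limiting beliefs rather than regret rates in $K$. Self-confirming errors like the one in Section C.5 are familiar from misspecified learning in economics (Esponda & Pouzo, 2016).

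Lemma C.2 adapts the comparison with optimistic samples of Agrawal & Goyal (2013). The count of poorly measured policies in Lemma C.7 follows the approach of Russo & Van Roy (2013).

## B Value Functions and Concentration Events

Fix a regular test task $\theta$, and omit it from subscripts. For $e=(z,a)$ at stage $h$, put
$$Q^\pi_\vartheta(e)=\sum_y\vartheta_e(y)\big[r(y)+V^\pi_\vartheta(\varphi_h(y))\big],\qquad \mathrm{Adv}^\pi(e)=Q^\pi(e)-V^\pi(z).$$
Let $\pi^*=\pi^\theta$ and $\mathrm{def}(\pi)=\|V^*-V^\pi\|$. The *gap* of $e$ is $\Delta_e=-\mathrm{Adv}^{\pi^*}(e)\in[0,H]$. Almost surely, $\Delta_{\min}=\min_{e\notin\pi^*}\Delta_e>0$.

Backward induction and the performance difference identity (Kakade & Langford, 2002) give
$$\|V^\pi_\vartheta-V^\pi_{\vartheta'}\|\le C\max_{e\in\pi}\|\vartheta_e-\vartheta'_e\|,\tag{2}$$
$$V^{\pi'}-V^\pi\le H\max_{e\in\pi'}\mathrm{Adv}^\pi(e)_+,\qquad \max_{e\in\pi}\Delta_e\le\mathrm{def}(\pi)\le H\max_{e\in\pi}\Delta_e.\tag{3}$$
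Let $\chi$ be the vector with entry $1$ at $y_+$, entry $-1$ at $y_-$, and zeros elsewhere. Adding $\tau\chi$ to row $e$ raises $Q^\pi(e)$ by exactly $\tau$.

An *orthant* is a set $\{\vartheta:\vartheta_e(y)\ge\beta_e(y)\text{ for all }e,y\}$ with $\beta_e(y)\in[0,1]$. Its $\mu$-measure is $\prod_e(1-\sum_y\beta_e(y))_+^d$. We use two consequences.

- For widths $w_e\in(0,1]$, the *cell* $B(\vartheta,w)$ is the orthant with $\beta_e=(1-w_e)\vartheta_e$. It has measure $\prod_ew_e^d$, and its members are within $w_e$ of $\vartheta$ in row $e$.
- A box $\{\vartheta:\|\vartheta_e-\theta_e\|\le w_e\text{ for all }e\}$ lies in an orthant of measure at most $C\prod_ew_e^d$.

**Lemma B.1.** *With probability at least $1-K^{-2}$, the library is **spread**: every orthant $B$ contains between $K\mu(B)/2-CL$ and $2K\mu(B)+CL$ library tasks.*

*Proof.* Apply Chernoff's bounds to the at most $K^C$ orthants whose corners have entries in $K^{-1}\mathbb Z$. Every orthant lies between two of these whose measures differ by at most $C/K$. □

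For each pair, draw an infinite i.i.d. sequence $y_{e,1},y_{e,2},\dots$ from $\theta_e$, and let the $j$-th use of $e$ emit $y_{e,j}$. Let $\hat\theta_e(j)$ be the empirical law of the first $j$ tokens. The *count* $N_t(e)$ is the number of uses of $e$ before episode $t$. Put $L_t=\log(K(t+1))$ and
$$E_t(\vartheta)=\sum_eN_t(e)\,\mathrm{KL}\big(\hat\theta_e(N_t(e))\,\|\,\vartheta_e\big),\qquad S_t(\vartheta)=\sum_eN_t(e)\|\vartheta_e-\theta_e\|^2.$$
Then $\alpha_k(h_t)\propto\exp(-E_t(\theta^k))$. Let $q_t(j)$ be the probability, given $h_t$, that $\pi_t$ contains a pair with count less than $j$.

**Lemma B.2.** *Fix any library and run $f_K^*$. With probability at least $1-K^{-2}$, the run is **good**, meaning that the following hold.*

- *(G1) $\|\hat\theta_e(j)-\theta_e\|^2\le C\log(Kj)/j$ for all $e$ and $j\ge1$.*
- *(G2) $E_t(\theta^{k_t})\le\min_kE_t(\theta^k)+CL_t$ for all $t$.*
- *(G3) For all integers $j\ge1$, both $\sum_tq_t(j)$ and the number of episodes whose policy contains a pair with count less than $j$ are at most $C(j+L)$.*
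- *(G4) For all $s\le t$, every state is visited at least $\eta(t-s)/2-CL_t$ times in episodes $s,\dots,t-1$.*

*The bounds (G1) and (G4) also hold, with this probability, for any other predictor.*

*Proof.* Hoeffding's inequality gives (G1). Tasks with $E_t$ more than $x$ above the minimum have total weight at most $Ke^{-x}$, which gives (G2).

If indicators $I_t$ have conditional means at least $p_t$, then $\exp\sum(p_t/2-I_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-x}$ all partial sums satisfy $\sum p_t/2\le\sum I_t+x$. Under every policy, each state is visited with probability at least $\eta$. Taking $x=CL_t$ and a union bound gives (G4).

For (G3), let $I_t$ indicate that episode $t$ uses a pair with count less than $j$, so $\sum I_t\le MAj$. Conditioning before $\pi_t$ is drawn, we may take $p_t=\eta q_t(j)$. Conditioning afterwards, we may take $p_t=\eta$ whenever $\pi_t$ contains such a pair. Take $x=j+3L$ and sum the failure probabilities over $j$. □

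Under (G1), Pinsker's inequality gives
$$S_t(\vartheta)\le C\big(E_t(\vartheta)+L_t\big).\tag{4}$$
If $\|\vartheta-\theta\|\le\eta/2$, bounding KL by the chi-square divergence gives $E_t(\vartheta)\le C(S_t(\vartheta)+L_t)$. So under (G1) and (G2), every library task $\vartheta^\circ$ with $\|\vartheta^\circ-\theta\|\le\eta/2$ satisfies
$$S_t(\theta^{k_t})\le C\big(S_t(\vartheta^\circ)+L_t\big).\tag{5}$$

## C Characterization of the Bayes Predictor

Unless a probability is being computed, the library is spread and the run is good. The arguments are then deterministic.

Sections C.1 and C.2 control the run while many library tasks fit the prompt. Section C.3 shows that near-optimal play, once established, persists after this coverage is lost.

### C.1 Exploration While the Library Covers the Prompt

Put
$$v_t=\prod_e(N_t(e)+1)^{-d/2},\qquad \sigma=\min\{t:Kv_t<L^{D+2}\}.$$
Every episode visits $z_0$, so $\sigma\le AK^2$.

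Fix $t<\sigma$ and use the widths $w_e=L^{-1}(N_t(e)+1)^{-1/2}$. Every cell with these widths contains at least $KL^{-D}v_t/4$ library tasks. In particular, the cell at $\theta$ contains a task with $E_t\le CL$.

Call a library task *plausible* if $E_t\le C_1L$. For a large constant $C_1$, the drawn task is plausible, and the other-than-plausible tasks have total weight at most $K^{-4}$. By (4), plausible tasks satisfy
$$\|\vartheta_e-\theta_e\|\le C\sqrt{L/(N_t(e)+1)}\quad\text{for all }e.\tag{6}$$
Hence there are at most $CL^{D/2}Kv_t$ of them.

**Lemma C.1.** *Let $t<\sigma$. If $\vartheta$ satisfies (6), every $\vartheta'\in B(\vartheta,w)$ has $P_{\vartheta'}(h_t)\ge cP_\vartheta(h_t)$. Moreover, for $\tau=(L(N_t(e)+1))^{-1/2}$, the row $\theta_e+\tau\chi$ gives the tokens emitted by $e$ at least $c$ times their likelihood under $\theta_e$.*

*Proof.* Consider one row, with count $N$ and empirical law $\hat p$. If $N\le L^2$, the likelihood ratio is at least $(1-w_e)^N\ge e^{-2}$.

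If $N>L^2$, every $p$ on the segment from $\vartheta_e$ to $\vartheta'_e$ has entries at least $\eta/2$ and is within $C\sqrt{L/N}$ of $\hat p$. The derivative of the log-likelihood along the segment is
$$N\sum_y\frac{(\hat p(y)-p(y))(\vartheta'_e(y)-\vartheta_e(y))}{p(y)}.$$
Its absolute value is at most $C\sqrt{NL}\,w_e\le C$. The same estimate, with $\tau$ in place of $w_e$, applies for every $N$ to the segment from $\theta_e$ to $\theta_e+\tau\chi$. □

Let $R=L^{c_1}$, with $c_1\ge2$ chosen in Lemma C.4. For a real *level* $m\ge R$, put
$$\kappa=\lceil m/R\rceil,\qquad u=L/\sqrt\kappa.$$
At this level, a pair is *known* if its count is at least $\kappa$, and a policy is known if all its pairs are. If a known policy exists, let $\bar\pi$ be an optimal policy of $\theta$ restricted to known pairs. Then $\mathrm{Adv}^{\bar\pi}\le0$ on known pairs.

We measure how misleading the first $j$ tokens of $e$ are by
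$$W_e(j)=\exp\big(j\,\mathrm{KL}(\hat\theta_e(j)\,\|\,\theta_e)\big),\qquad W_e(0)=1.$$

**Lemma C.2.** *Let $t<\sigma$, and suppose that a known policy exists.*

*(i) If $\vartheta$ is plausible and $\pi=\pi^\vartheta$ is known, then $V^*_\vartheta$ and $V^\pi$ are both within $Cu/\sqrt L$ of $V^{\bar\pi}$.*

*(ii) Let $e$ have count $j<\kappa$, and put $\tau=(L(j+1))^{-1/2}$. If*
$$\mathrm{Adv}^{\bar\pi}(e)+\tau/2\ge u,\tag{7}$$
*then $1-q_t(\kappa)\le K^{-4}+L^{2D}W_e(j)\,q_t(j+1)$.*

*Proof.* (i) We have $V^{\bar\pi}_\vartheta\le V^\pi_\vartheta$ and $V^\pi\le V^{\bar\pi}$. By (2) and (6), the value of either policy differs by at most $C\sqrt{L/\kappa}$ between $\vartheta$ and $\theta$. This gives both claims.

(ii) Let $\vartheta$ have the largest weight, $\alpha$, among plausible tasks with a known optimal policy. If there is no such task, the claim is immediate. Otherwise,
$$1-q_t(\kappa)\le K^{-4}+CL^{D/2}Kv_t\,\alpha.\tag{8}$$
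Replace row $e$ of $\vartheta$ by $\theta_e+\tau\chi$, and let $B$ be the cell at the resulting task. The likelihood of $\theta_e$ is $1/W_e(j)$ times the maximum over all rows. By Lemma C.1, every library task in $B$ therefore has weight at least $c\alpha/W_e(j)$.

We claim that the optimal policy of every $\vartheta'\in B$ contains a pair with count at most $j$. Suppose not. Then all pairs of $\pi^\vartheta$ and $\pi^{\vartheta'}$ have counts above $j$, so on these pairs $\vartheta$ and $\vartheta'$ differ by at most $\tau/\sqrt L$. Applying (2) to both policies gives $\|V^*_{\vartheta'}-V^*_\vartheta\|\le C\tau/\sqrt L$. By (i),
$$\|V^*_{\vartheta'}-V^{\bar\pi}\|\le C(\tau+u)/\sqrt L.$$
Writing $e=(z,a)$ and using (7), we obtain
$$Q^*_{\vartheta'}(e)-V^*_{\vartheta'}(z)\ge\mathrm{Adv}^{\bar\pi}(e)+\tau-C(\tau+u)/\sqrt L>0.$$
This contradicts the Bellman equation and proves the claim.

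Hence $q_t(j+1)\ge cKL^{-D}v_t\,\alpha/W_e(j)$. Combining this with (8) proves (ii). □

Call $e$ *late* at level $m\in[R,K^3]$ if
$$L^{2D+3}\max_{0\le j<\kappa}(j+1)W_e(j)\ge m.$$
No pair is late at levels above $K^3$. A *stretch* is a maximal interval of episodes before $\sigma$ in which the set of known pairs is constant. At each level there are at most $MA+1$ stretches.

**Lemma C.3.** *Let $I$ consist of at least $m$ episodes of one stretch at level $m$. Then a known policy exists during $I$. Every unknown pair that satisfies (7) throughout $I$ is late at level $m$.*

*Proof.* By (G3),
$$\sum_{t\in I}(1-q_t(\kappa))\ge m-C(\kappa+L)\ge m/2+1.$$
In particular, a known policy exists.

Put $U=\max_{j<\kappa}(j+1)W_e(j)$. Split $I$ into at most $CL$ groups according to $2^i\le N_t(e)+1<2^{i+1}$. By (G3), the sum of $W_e(N_t(e))\,q_t(N_t(e)+1)$ over a group is at most $2^{-i}U\cdot C(2^{i+1}+L)\le CLU$. Summing Lemma C.2(ii) and using $|I|K^{-4}\le1$ gives $m/2\le CL^{2D+2}U$. Since also $m\le\sigma\le K^3$, the pair is late. □

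### C.2 Delays and Ties

Let $\ell(m)$ be the number of pairs that are late at level $m$.

Next, join two pairs $e,e'$ at the same state by an edge of length $\min_\pi|Q^\pi(e)-Q^\pi(e')|$. The *tie graph at scale $s$* keeps the edges of length at most $s$. Let $\nu(s)$ be $MA$ minus its number of components. Define
$$Z=\exp\int_R^\infty\ell(m)\frac{dm}m,\qquad\Gamma=\exp\int_0^1\nu(s)\frac{ds}s.$$
Both are at least $1$, and $\Gamma\ge1/\Delta_{\min}$. The next two lemmas bound their first moments.

**Lemma C.4.** *For a large enough constant $c_1$ and every regular $\theta$, we have $\mathbb E[Z\mathbf 1_{\rm(G1)}]\le2$. The probability that (G1) holds and some pair is late at some level is at most $1/L$.*

*Proof.* Fix $e$. Divide the counts $j\le K^3$ into at most $CL$ blocks $J_i=\{j:L^{2i}\le j+1<L^{2i+2}\}$, $i\ge0$. We construct nonnegative variables $Y_i$ with three properties:

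- $Y_i$ depends only on the tokens $y_{e,l}$ with $L^{2i-2}<l\le L^{2i+2}$;
- $\mathbb EY_i\le L^C$, with $C$ independent of $c_1$;
- under (G1), $W_e(j)\le Y_i$ for all $j\in J_i$.

Summing likelihood ratios over all possible empirical laws gives
$$\mathbb EW_e(j)\le(j+1)^{d+1}.\tag{9}$$
So we may take $Y_0=\sum_{j\in J_0}W_e(j)$.

Let $i\ge1$. Under (G1), every $\hat\theta_e(j)$ with $j\in J_i$ lies within $CL^{1/2-i}$ of $\theta_e$. Take an $L^{-i-1}$-net of this ball in the simplex, with at most $L^C$ points. If $p$ is the net point nearest to $\hat\theta_e(j)$, then $j\,\mathrm{KL}(\hat\theta_e(j)\|p)\le C$. Hence
$$W_e(j)\le C\prod_{l\le j}\frac{p(y_{e,l})}{\theta_e(y_{e,l})}.$$
Put $j_0=\lfloor L^{2i-2}\rfloor$. By $\log x\le x-1$, the logarithm of the first $j_0$ factors is at most
$$j_0\sum_y\frac{(\hat\theta_e(j_0)(y)-\theta_e(y))(p(y)-\theta_e(y))}{\theta_e(y)}\le C\sqrt{j_0L}\,L^{1/2-i}\le C.$$
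The remaining factors form a nonnegative martingale $\Lambda^p_j$ of mean one. Also, $W_e(j)\le K^C$ under (G1). Take $Y_i=\min\{K^C,\ C\sum_p\max_{j\in J_i}\Lambda^p_j\}$. Integrating Ville's bound $\mathbb P(\max_j\Lambda_j^p\ge x)\le1/x$ gives $\mathbb EY_i\le L^C$.

Now put $a_i=RL^{2i}/2$ and $Y_i'=2L^{2D+5}Y_i/R$. Under (G1), every level at which $e$ is late lies in an interval $[a_i,a_iY'_i]$ with $Y_i'\ge1$. Among such indices, repeatedly select the one with the largest $Y'_i$ and discard it and its remaining neighbours. The intervals discarded at that step lie in $[a_i/L^2,\ a_iL^2Y'_i]$. Therefore the factor of $Z$ contributed by $e$ is at most
$$\sum_{\mathcal I}\prod_{i\in\mathcal I}L^4Y'_i,$$
where $\mathcal I$ ranges over all index sets without adjacent elements, including the empty set.

The variables in each product are independent, so this sum has mean at most $\exp(\sum_iL^4\,\mathbb EY_i')$. Choose $c_1$ so that $\sum_iL^4\,\mathbb EY'_i\le L^{-2}$. Independence across pairs gives the first claim. Markov's inequality for the events $Y_i'\ge1$ gives the second. □

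**Lemma C.5.** *For $\theta\sim\mu_\eta$, we have $\mathbb E\min\{\Gamma,K\}\lesssim1$.*

*Proof.* Take a minimum spanning tree at each state. By Kruskal's algorithm, these trees have exactly $\nu(s)$ edges of length at most $s$. So $\Gamma$ is the product of $\max\{1,1/\text{length}\}$ over their edges.

There are only constantly many choices of trees and of a minimizing policy for each edge. Fix one choice. Reveal the rows from the last stage to the first, and within each tree from a root outwards. Consider an edge with child $e$ and parent $e'$. Given the earlier rows, $Q^\pi(e)-Q^\pi(e')$ is affine in $\theta_e$, with slope one along $\chi$. It therefore has a bounded conditional density.

Each factor, truncated at $K$, thus has conditional mean at most $CL$. Multiply over the edges and sum over the choices. □

We now bound the number of pairs that the predictor measures accurately. A tie can add one pair, and a late pair can add a whole policy.

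**Lemma C.6.** *Fix a level $m\ge R$ and a time $t\le\sigma$. Call $e$ heavy if $N_t(e)\ge Lm$.*

*(i) At most $M+M\ell(m)+\nu(Lu)$ pairs are heavy or have $\Delta_e\le Lu$.*

*(ii) If no policy with $\mathrm{def}\le Lu$ is known at any episode before $t$, then at most $M\ell(m)+\nu(Lu)$ pairs are heavy.*

*(iii) If $\ell(m)=0$, then fewer than $Lm$ episodes before $t$ have a policy with $\mathrm{def}>Lu$.*

*Proof.* Cut the stretches off at $t$, and call one *long* if it has at least $m$ episodes. Let $\bar\pi_1,\dots,\bar\pi_I$ be the restricted optimal policies of the long stretches, in time order. Put $\bar\pi_{I+1}=\pi^*$. Their value functions are nondecreasing in the index.

Call $i$ a *jump* if $\|V^{\bar\pi_{i+1}}-V^{\bar\pi_i}\|>Hu$. By (3), some $e\in\bar\pi_{i+1}$ then has $\mathrm{Adv}^{\bar\pi_i}(e)>u$. This pair is unknown in the $i$-th long stretch, so it is late by Lemma C.3. It is known in every later long stretch, so different jumps give different pairs. The jumps therefore divide $1,\dots,I+1$ into at most $\ell(m)+1$ groups. Within a group, values differ by at most $Cu$.

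By (G3), at most $(MA+1)m+C(\kappa+L)<Lm$ episodes lie in short stretches or have a policy that is not known. Consider any other episode, with policy $\pi$, and let $\tilde\pi$ be the last policy of its group. Lemma C.2(i) gives $\|V^\pi-V^{\tilde\pi}\|\le Cu$. Since $\mathrm{Adv}^\pi$ vanishes on $\pi$,
$$\pi\subseteq T(\tilde\pi):=\{e:|\mathrm{Adv}^{\tilde\pi}(e)|\le Lu\}.$$
So every heavy pair lies in one of these sets.

Each $T(\tilde\pi)$ lies in $M$ components of the tie graph at scale $Lu$. A union of $j$ components has at most $j+\nu(Lu)$ pairs. For the last group, $T(\pi^*)=\{e:\Delta_e\le Lu\}$. This proves (i).

Under the hypothesis of (ii), the last group contains no long stretch and can be omitted. Under that of (iii), there is one group and $\tilde\pi=\pi^*$. □

Let $e\notin\pi^*$ and $m_e=R(2HL^2/\Delta_e)^2$. The levels with $\ell>0$ have logarithmic measure at most $\log Z$. So some $m\in[m_e,2Zm_e]$ has $\ell(m)=0$, and at this level $Lu<\Delta_e$. Lemma C.6(iii) gives
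$$\#\{t<\sigma:e\in\pi_t\}\lesssim Z/\Delta_e^2.\tag{10}$$

### C.3 Stability After Coverage Is Lost

**Lemma C.7.** *Let $t_0\le K^3$, $x\ge1/K$ and $Lx\le\xi\le H$. Suppose that:*

- *every pair is either **near** ($\Delta_e\le x$) or **far** ($\Delta_e\ge\xi$);*
- *at time $t_0$, every state has a near pair with count at least $L^2/\xi^2$;*
- *some library task $\vartheta^\circ$ has $S_{t_0}(\vartheta^\circ)\le L$, is within $x$ of $\theta$ on near pairs, and is within $\Delta_e/L$ of $\theta$ on each far pair $e$.*

*Put $\lambda_t=L+(t-t_0)x^2$. Then $S_t(\theta^{k_t})\le C\lambda_t$ for all $t\ge t_0$. Moreover, for every $\xi'\in[\xi,H]$, at most $C_2\lambda_t/\xi'^2$ episodes in $[t_0,t]$ have a policy containing a pair of gap at least $\xi'$, where $C_2$ is a constant.*

*Proof.* Since $t+1\le(t_0+1+x^{-2})(1+(t-t_0)x^2)$, we have $L_t\le C\lambda_t$. We use induction on $t$. The constants $c,C$ below do not depend on $C_2$, and $K$ is large relative to $C_2$.

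By the induction hypothesis, a far pair $e$ has been used at most $C_2\lambda_t/\Delta_e^2$ times in $[t_0,t)$. Hence
$$S_t(\vartheta^\circ)\le L+H(t-t_0)x^2+MAC_2\lambda_t/L^2\le(H+1)\lambda_t.$$
Also $\|\vartheta^\circ-\theta\|\le H/L\le\eta/2$. So (5) gives $S_t(\theta^{k_t})\le C\lambda_t$.

By (G4), the near pairs at any state have total count at least
$$\frac{L^2}{\xi^2}+\frac{\eta(t-t_0)}2-CL_t-\frac{C_2\lambda_t}{\xi^2}\ \ge\ \frac\eta4\Big(\frac{L^2}{\xi^2}+t-t_0\Big)\ \ge\ \frac{\eta L\lambda_t}{4\xi^2}.$$
Here we used $\lambda_t/\xi^2\le L/\xi^2+(t-t_0)/L^2$ and $\xi\le H$. Let $\pi^\circ$ select the most used near pair at each state. Then $\mathrm{def}(\pi^\circ)\le Hx$, and $\theta^{k_t}$ is within $C\xi/\sqrt L$ of $\theta$ on $\pi^\circ$.

Suppose that $\pi_t$ contains a pair of gap at least $\xi'$ at state $z$. Then $V^{\pi^\circ}(z)-V^{\pi_t}(z)\ge\xi'-Hx$, although $\pi_t$ is optimal in $\theta^{k_t}$. By (2), some $e\in\pi_t$ has $\|\theta^{k_t}_e-\theta_e\|\ge c\xi'$. Therefore $N_t(e)\le C\lambda_t/\xi'^2$.

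The same bound holds for the earlier such episodes in $[t_0,t]$, because $\lambda$ is increasing. By (G3), their total number is at most $C(\lambda_t/\xi'^2+L)\le C\lambda_t/\xi'^2$. Choosing $C_2$ larger than this last constant closes the induction. □

### C.4 Proof of the Upper Bound in Theorem 3.3

Put $x=L^{c_2}K^{-1/(dM)}Z^{1/2}\Gamma^{1/M}$, with $c_2>0$ chosen below. We first prove that, for a spread library and a good run,
$$\mathrm{Reg}_n(f_K^*)\lesssim Z\Gamma+n\min\{x,\ x^2/\Delta_{\min}\}\quad\text{for all }n.\tag{11}$$
This is trivial if $x>1$, so assume $x\le1$.

**Step 1: a near-optimal policy is measured before coverage is lost.** Let $t_0$ be the first time, possibly infinite, at which some policy with $\mathrm{def}\le L^2x$ has all its counts at least $x^{-2}$. Put $t=\min\{t_0,\sigma\}$ and
$$\tilde N(e)=\max\big\{N_t(e)+1,\ \max(\Delta_e,x)^{-2}\big\}.$$
Suppose that $\tilde N(e)\ge2Lm$ at a level $m\ge R$. Then $e$ is heavy or $\Delta_e\le Lu$, so Lemma C.6(i) applies.

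If $m\ge R/x^2$, such a pair must be heavy. At these levels $\kappa\ge x^{-2}$ and $Lu\le L^2x$, so Lemma C.6(ii) applies by the definition of $t_0$.

Since $Lu\le L^2\sqrt{R/m}$, we have $\int_R^\infty\nu(Lu)\,dm/m\le2\log\Gamma+C\log L$. Therefore
$$\begin{aligned}\sum_e\log\tilde N(e)&\le MA\log(2LR)+\int_R^\infty\#\{e:\tilde N(e)\ge2Lm\}\,\frac{dm}m\\&\le C\log L+M\log x^{-2}+M\log Z+2\log\Gamma.\end{aligned}$$
By the definition of $x$, this gives $\prod_e\tilde N(e)^{d/2}\le KL^{C-c_2dM}$. Choose $c_2$ so that the right side is at most $K/L^{D+2}$.

Then $Kv_t\ge L^{D+2}$, so $t=t_0<\sigma$. Moreover, the cell at $\theta$ with widths $L^{-1}\tilde N(e)^{-1/2}$ has measure at least $L^2/K$. It contains a library task $\vartheta^\circ$.

**Step 2: the regret of the run.** By (3) and (10), the regret before $t_0$ is $\lesssim Z/\Delta_{\min}\le Z\Gamma$.

There are at most $MA$ gap values. So for some $\bar x\in[L^2x,L^{MA+2}x]$, no gap lies in $(\bar x,L\bar x)$. If $L\bar x\le H$, the hypotheses of Lemma C.7 hold with $\bar x$, $\xi=L\bar x$ and $\vartheta^\circ$. Otherwise there are no far pairs.

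Charge each later episode whose policy has a far pair to its pair of largest gap. These episodes cost at most
$$\sum_{e\text{ far}}H\Delta_e\cdot\frac{C_2(L+n\bar x^2)}{\Delta_e^2}\le\frac{C(L+n\bar x^2)}{\max\{\Delta_{\min},\bar x\}}.$$
Every remaining episode costs at most $H\bar x$, and costs nothing if $\Delta_{\min}>\bar x$. This proves (11).

**Step 3: expectation.** Put $\gamma=2/(d(M+1))\le1$. A minimum is at most a weighted geometric mean, so
$$\min\Big\{x,\frac{x^2}{\Delta_{\min}}\Big\}\le x^{\frac{2M}{M+1}}\Delta_{\min}^{-\frac{M-1}{M+1}}\lesssim K^{-\gamma}Z^{\frac M{M+1}}\Gamma^{\frac2{M+1}}\Gamma^{\frac{M-1}{M+1}}\le K^{-\gamma}Z\Gamma.$$
We also have $\mathrm{Reg}_n\le Hn\le HK\cdot nK^{-\gamma}$. Together with (11), these give
$$\mathrm{Reg}_n\lesssim Z\min\{\Gamma,K\}\,(1+nK^{-\gamma}).$$
Apply Lemma C.4 conditionally on $\theta$, and then Lemma C.5. The event that the library is not spread or the run is not good contributes at most $2HnK^{-2}$. □

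### C.5 Proof of the Lower Bound in Theorem 3.3

Put $\delta=K^{-1/(d(M+1))}$ and
$$g=\delta L^{-b},\qquad r_1=\delta L^{-b_1},\qquad r_2=\delta L^{b_1-1}.$$
We first choose $b_1$ large, and then $b\ge b_1+1$ large.

**The test task.** Let $e_+=(z_0,1)$ and $e_-=(z_0,2)$. Let $\mathcal T$ be the set of regular tasks for which $e_+\in\pi^*$, $\Delta_{e_-}\in[g,2g]$, and all other pairs outside $\pi^*$ have gap at least a small constant $c_0$.

We claim that $\mu_\eta(\mathcal T)\ge cg$. Start from uniform rows, and add $2c_0\chi$ to $e_-$ and to action 1 at every state. The result is an interior regular task in which all other pairs have gap $2c_0$. In a small fixed neighbourhood, these gaps remain above $c_0$. Moving row $e_-$ along $\chi$ changes $Q^*(e_+)-Q^*(e_-)$ at unit speed, so Fubini's theorem gives the claim.

Fix $\theta\in\mathcal T$. Let $\pi^+=\pi^*$, and let $\pi^-$ replace $e_+$ by $e_-$. Call the $M+1$ pairs of $\pi^+\cup\pi^-$ near and the others far.

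**The library.** Let $\theta^\sharp$ be $\theta$ with $3g\chi$ added to row $e_-$. Let $\mathcal P$ contain the tasks within $cg$ of $\theta^\sharp$ on near pairs and within $L^{-b}$ on far pairs. For small $c$, (2) shows that in each such task all pairs outside $\pi^-$ have negative advantage over $\pi^-$. So every task in $\mathcal P$ recommends $\pi^-$. Also $K\mu(\mathcal P)\ge cL^{-bD}$.

Let $\mathcal F\supseteq\mathcal P$ contain the tasks that, for some choice of sign, are within $r_1$ of $\theta$ on $\pi^\pm$ and within $r_2$ on $e_\mp$. Then $K\mu(\mathcal F)\le CKr_1^{dM}r_2^d\le C/L$.

With probability at least
$$K\mu(\mathcal P)(1-\mu(\mathcal F))^{K-1}-K^{-2}\ge cL^{-bD},$$
the library is spread, has a task $\vartheta^\circ\in\mathcal P$, and has no other task in $\mathcal F$. Given this, with probability at least $1/2$ the run is good and no pair is ever late. We work on these events.

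**Step 1: both competing actions are measured.** By (10), only $\lesssim1$ episodes before $\sigma$ have a policy with a far pair. Hence $v_\sigma\gtrsim(\sigma+1)^{-d(M+1)/2}$, which gives $\sigma\gtrsim\delta^{-2}$. Choose a constant $a$ so that the level $m=\delta^{-2}L^{-a}$ satisfies
$$t_0:=\lceil Lm\rceil\le\min\{\sigma,\delta^{-2}\}.$$
Some stretch has at least $m$ episodes before $t_0$. No pair is late, so Lemma C.3 gives $\mathrm{Adv}^{\bar\pi}\le u$ for all pairs in that stretch. By (3), $\mathrm{def}(\bar\pi)\le Hu<c_0$, so $\bar\pi\in\{\pi^+,\pi^-\}$.

The one near pair $e\notin\bar\pi$ has $\mathrm{Adv}^{\bar\pi}(e)\ge-2g\ge-u$. If $N_{t_0}(e)+1\le\kappa/L^4$, then $\tau\ge4u$ throughout these episodes. Then (7) would hold and $e$ would be late. So every near pair satisfies
$$N_{t_0}(e)\ge\delta^{-2}L^{-a'},\tag{12}$$
for a constant $a'$ independent of $b_1$ and $b$.

**Step 2: the misleading task is retrieved.** For large $b$, we have $S_{t_0}(\vartheta^\circ)\le Ct_0g^2+L^{C-2b}\le L$. Lemma C.7 applies with $x=4g$ and $\xi=c_0$. For all $t\ge t_0$, it gives
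$$S_t(\theta^{k_t})\le C(L+tg^2).\tag{13}$$
Together with Step 1, it also shows that at most $L^C+Ctg^2$ episodes before $t$ have a policy with a far pair.

Put $t_1=\lceil L^2/r_1^2\rceil$ and let $t\ge t_1$. By (G4), the near pairs outside $z_0$ have counts at least $ct$, and so does the more used of $e_\pm$. Let $N_t^-$ be the smaller of the counts of $e_\pm$. Every task $\vartheta\notin\mathcal F$ then satisfies
$$S_t(\vartheta)\ge\min\{ctr_1^2,\ N_t^-r_2^2\}.$$
The first term exceeds the bound in (13). The second exceeds it in each of two cases:

- $N^-_t\ge t/4$, because $r_2\ge r_1$;
- $t\le3t_1$, because then $tg^2\le C$, while (12) gives $N_t^-r_2^2\ge L^{2b_1-2-a'}\ge L^2$.

In either case the drawn task is $\vartheta^\circ$, and $\pi^-$ is played.

**Step 3: the error persists.** The second case gives $N_{3t_1}(e_-)\ge2t_1$. We show by induction that $N_t(e_-)\ge t/3$ for all $t\ge3t_1$. If $N_t(e_-)>t/2$, the next step is immediate. Otherwise both $e_+$ and $e_-$ have counts at least $t/4$, so the first case applies and $e_-$ is used again.

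Thus $\mathrm{Reg}_n\ge gn/3$ for all $n\ge3t_1$. Multiplying by the probabilities of the events above gives
$$\mathbb E\,\mathrm{Reg}_n\ge cg^2L^{-bD}n\gtrsim n\delta^2.$$
For $n<3t_1$ we have $n\delta^2\lesssim1$. Finally, the first action is independent of $\theta$, so $\mathbb E\,\mathrm{Reg}_n\ge c$ for every $n\ge1$. These bounds prove the claim. □

### C.6 Proof of Theorem 3.4

By Lemmas B.1, B.2, C.4 and C.5, the following hold with probability at least $1-C/L$: the library is spread, the run is good, $Z=1$, and $\Gamma\lesssim1$. Then $x\lesssim n_*^{-1/2}$ and $1/\Delta_{\min}\lesssim1$. Part (iii) follows from (11).

(i) By (10), $v_t\gtrsim(t+1)^{-dM/2}$ for $t\le\sigma$. Hence $\sigma>n_*/L^C$.

Let $t<\sigma$. Put $\omega(\vartheta)=e^{-E_t(\vartheta)}\in[0,1]$ and $\zeta=\int\omega\,d\mu$. Apply Lemma C.1 at the empirical rows, using $\theta_e$ for unused pairs. This gives $\zeta\ge cL^{-D}v_t\ge cL^2/K$.

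The function $\omega$ depends only on the table of token counts, and there are at most $K^C$ tables with entries at most $K^3$. By Bernstein's inequality and a union bound, with probability at least $1-K^{-2}$ all such tables and all policies $\pi$ satisfy
$$\Big|\frac1K\sum_k\omega(\theta^k)\mathbf 1\{\pi^{\theta^k}=\pi\}-\int\omega(\vartheta)\mathbf 1\{\pi^\vartheta=\pi\}\,d\mu\Big|\le C\Big(\sqrt{\frac{\zeta L}K}+\frac LK\Big).$$
Sum over $\pi$ and divide by $\zeta$. Both $|\rho_K/\rho_{\rm unif}-1|$ and the total variation distance are then at most $C\sqrt{L/(K\zeta)}$. This is at most $1/2$, and it is $\lesssim\sqrt{(t+1)^{dM/2}/K}$.

(ii) Here $\bar x<\Delta_{\min}$, so the near pairs in Section C.4 are exactly those of $\pi^*$. By (10) and Lemma C.7, only $\lesssim1+t/n_*$ episodes before $t$ use another policy. For $t\ge n_*$, (G4) therefore gives $N_t(e)\ge ct$ on $\pi^*$.

By (6) before $\sigma$ and Lemma C.7 afterwards, $S_t(\theta^{k_t})\lesssim1+t/n_*$. Thus $\theta^{k_t}$ is within $L^Cn_*^{-1/2}$ of $\theta$ on $\pi^*$. A spread library has $\lesssim1+Kn_*^{-dM/2}=2$ such tasks. □

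### C.7 Proof of Proposition 3.5

Put $r_0=K^{-1/D}/L$ and $g=r_0/L$. Define $\mathcal T$ and $\theta^\sharp$ as in Section C.5, and fix $\theta\in\mathcal T$.

With probability at least $cL^{-2D}$, one library task $\vartheta^\circ$ is within $cg$ of $\theta^\sharp$ in every row, and every other task is farther than $r_0$ from $\theta$ in some row. As before, $\vartheta^\circ$ recommends $\pi^-$.

Random policies use each pair with probability at least $\eta/A$ per episode. So with probability at least $1/2$, all counts are at least $ct$, (G1) holds, and the final draw satisfies (G2). By (5), the drawn task has $S_t\le C(tg^2+L_t)$. Every task other than $\vartheta^\circ$ has $S_t\ge ctr_0^2$, which is larger when $t\ge L^5K^{2/D}$.

Hence $\vartheta^\circ$ is drawn, at a cost of at least $g$. The expected regret is at least $cg^2L^{-2D}\gtrsim K^{-2/D}$. □

## D Proofs in Section 3.3

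*Proof of Theorem 3.6.* (i) Fix the library. Call $h$ *covered* if $\rho_K(h)\ge\rho_{\rm unif}(h)/2$. Let $\tilde f$ equal $f$ on covered prompts and $f_K^*$ elsewhere.

When $f_K^*$ acts, the law of $h_t$ for $\theta\sim\mu$ has density $\rho_{\rm unif}/\rho_K$ relative to its pretraining law, because the policy probabilities cancel. Also, $\mu_\eta\le C\mu$. By the chain rule, the KL divergence from the law of $(\theta,h_n)$ under $f_K^*$ to its law under $\tilde f$ equals
$$\sum_{t<n}\mathbb E\Big[\mathbf 1\{h_t\text{ covered}\}\,\mathrm{KL}\big(f_K^*(\cdot\mid h_t)\,\|\,f(\cdot\mid h_t)\big)\Big]\le C\epsilon.$$

Consider the event that $h_0,\dots,h_{n-1}$ are covered and $\mathrm{Reg}_n\le L^C$. It has the same probability under $f$ and $\tilde f$. By Pinsker's inequality, this is within $C\sqrt\epsilon$ of its probability under $f_K^*$. Average over the library and apply Theorem 3.4(i) and (iii).

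(ii) Let $f$ choose a uniformly random policy whenever $\min_kE_t(\theta^k)>C_3L_t$, and follow $f_K^*$ otherwise.

Inequality (9) holds for every task, regular or not. For large $C_3$, a union bound over pairs and counts shows that $E_t(\theta^J)>C_3L_t$ has pretraining probability at most $(K(t+1))^{-3}$. The KL divergence of any distribution on policies from the uniform one is at most $M\log A$. Therefore $\epsilon_{K,n}(f)\le CK^{-3}\le1/K$.

Now run $f$ on the test task. With probability at least $1-C/L$, (G1) and (G4) hold, and no library task is within $n_*^{-1/2}/L$ of $\theta$ on all pairs of any one policy.

On this event, let $t\ge L^5n_*$. The most used actions form a policy whose counts are all at least $ct$. So $S_t(\theta^k)\ge ct/(L^2n_*)$ for every $k$. By (4), $\min_kE_t(\theta^k)>C_3L_t$, and $f$ plays uniformly.

A uniformly random policy has expected regret at least a positive constant under $\mu_\eta$. Excluding an event of probability $C/L$ lowers this by at most $CH/L$. Hence each of the at least $\lfloor n/2\rfloor$ episodes with $L^5n_*\le t<n$ contributes at least $c$ to the expected regret. □
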